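\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\move}{\mathrm{Move}}

\title{Bandits with Movement Costs:\\ The Overhead Is Doubly Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
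\maketitle

\begin{abstract}
We study the adversarial Multi-Armed Bandit problem in which the $k$ arms are the leaves of a complete binary tree, and the learner pays for the distance she travels. Koren, Livni and Mansour bounded the sum of regret and movement over $T$ rounds by $O((\sqrt{kT}+T/k)\log k)$. We give an algorithm that achieves $O(\sqrt{kT}+(T/k)(\log\log k)^4)$ for all $k$ and $T$, and we prove that a doubly logarithmic factor is unavoidable. In particular, at the critical size $k=T^{1/3}$ the minimax rate lies between $T^{2/3}(\log\log T)^{1/3}$ and $T^{2/3}(\log\log T)^{4/3}$. The main new tool is a regularizer that lets all levels of the tree share one regret budget.

As applications, we replace the factor $\log T$ by $(\log\log T)^{4/3}$ in the $T^{2/3}$ regret bounds for Lipschitz bandits with movement costs and for adaptive pricing with patient buyers.
\end{abstract}

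\section{Introduction}

In the Multi-Armed Bandit (MAB) problem a learner picks one of $k$ arms in each of $T$ rounds and sees the loss of that arm alone. Against an adversary, her optimal regret is $\Theta(\sqrt{kT})$ \cite{ACFS,AB}. Standard algorithms achieve this by drawing a fresh arm in every round, which is unacceptable when the arms are locations or prices and large changes are expensive.

Koren, Livni and Mansour \cite{KLM} modeled this concern by charging the learner for her movement in a metric. They considered a binary tree metric that dominates the distance between $k$ equally spaced points of $[0,1]$. Their Slowly Moving Bandit (SMB) algorithm has regret $O(\sqrt{kT}\log k)$ and movement $O((T/k)\log k)$. Thus, up to logarithmic factors, movement is free once $k\ge T^{1/3}$. The boundary case $k\approx T^{1/3}$ matters most, since it is the one produced by discretizing the interval. There the bound of SMB is $O(T^{2/3}\log T)$, and the classical lower bound is $\Omega(T^{2/3})$.

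We show that neither of these is the true rate. Our main result is an algorithm whose regret plus movement is
\[
O\Big(\sqrt{kT}+\frac Tk(\log\log k)^4\Big).
\]
The first term is the optimal regret without movement costs, up to an absolute constant. In the second, the dependence on the depth $\log_2k$ of the tree falls from linear to polylogarithmic. We complement this with a lower bound, by which any algorithm with regret $O(\sqrt{kT})$ must move $\Omega((T/k)\log\log k)$ when $T\ge k^2$ and $k$ is large. So movement is not quite free at $k=T^{1/3}$. It becomes free at $k=T^{1/3}(\log\log T)^{\Theta(1)}$. We do not determine the exponent of the double logarithm, and we make no attempt to optimize the absolute constants, which are large.

Both applications in \cite{KLM} inherit the improvement. For Lipschitz losses on $[0,1]$ with movement costs, and for pricing with patient buyers, the dependence on the horizon becomes $T^{2/3}(\log\log T)^{4/3}$.

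\subsection{Related Work}

The SMB algorithm was extended to arbitrary metrics in \cite{KLM2}, where the minimax rate is expressed through covering numbers, up to polylogarithmic factors. For the binary tree, that work recovers the bound of \cite{KLM}.

With unit switching costs, playing in batches gives regret of order $T^{2/3}$ \cite{ADT}. Dekel, Ding, Koren and Peres \cite{DDKP} showed that the exponent is optimal, using a multiscale random walk. Our lower bound uses their walk, with variances that depend on the scale and with a signal spread over all levels of the tree.

Recently, Gan \cite{Gan} proved that the exact rate for unit costs is $k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)$, for $k\le T$. We borrow two ideas from that work. The first is to compare two arms by giving more weight to the rounds near a random switching time. The second is to cancel temporal correlations by loss-dependent detours. Gan's theorem treats all switches alike, and at $k=T^{1/3}$ it gives a bound of roughly $T^{7/9}$.

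Regularizers adapted to a tree appear in work on the $k$-server problem and metrical task systems \cite{BCLLM,CL}, and on bandits with similar arms \cite{ERCMG}. These are sums of entropies over the nodes. Ours is defined through its dual, by a barrier on moving averages along root-to-leaf paths. We combine it with the Tsallis regularizer, which underlies the logarithm-free bounds for MAB \cite{AB,ZS}. To draw many arms with little movement we use systematic sampling \cite{Madow}. Visiting a batch of points along a short tour has been used for stochastic problems in \cite{Travel}.

Pricing with patient buyers was introduced in \cite{FKLMZ}. The exponent $2/3$ is optimal for pricing even with impatient buyers \cite{KL}, and for Lipschitz bandits even without movement costs \cite{Kleinberg}.

\section{Setup and Formal Statement of Results}

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only, and $\log\log x$ stands for $\ln\ln\max\{x,16\}$.

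\subsection{Bandits with Movement Costs}

Let $K=\{1,\dots,k\}$, where $k=2^D\ge2$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^k$. In round $t$ the learner, who knows $k$ and $T$, plays $i_t\in K$ and observes $\ell_t(i_t)$. Given a metric $\Delta$ on $K$, let
\[
\regret=\E\sum_{t=1}^T\ell_t(i_t)-\min_{i\in K}\sum_{t=1}^T\ell_t(i),
\qquad
\move=\E\sum_{t=2}^T\Delta(i_t,i_{t-1}).
\]
Their sum is called the \emph{movement regret}.

\paragraph{MAB with a tree metric.}
For $0\le d\le D$, let $\cA_d$ be the partition of $K$ into consecutive intervals of size $2^d$, and let $A_d(i)$ be the interval containing $i$. The \emph{level} of a pair $i\ne j$ is the least $d$ with $A_d(i)=A_d(j)$, and their distance is then $\Delta(i,j)=2^d/k$. We put $\Delta(i,i)=0$.\footnote{The formula in \cite{KLM} also charges $1/k$ for staying in place. This adds at most $T/k$ and affects none of the stated results.} Note that $|i-j|/k\le\Delta(i,j)\le1$.

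\begin{theorem}\label{thm:upper}
For all $k$ and $T$ there is an algorithm that guarantees, on every loss sequence,
\[
\regret=O\big(\sqrt{kT}\big)
\qquad\text{and}\qquad
\move=O\Big(\sqrt{kT}+\frac Tk(\log\log k)^4\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $T\ge k^2$. Suppose that an algorithm has $\move\le M$ on every loss sequence in which, in each round, all arms have the same loss. Then on some loss sequence
\[
\regret=\Omega\bigg(T\sqrt{\frac{\log\log k}{M+T/k}}\bigg).
\]
\end{theorem}

For all large $k$ and all $T\ge k^3$, the least movement compatible with regret $O(\sqrt{kT})$ is therefore $(T/k)(\log\log k)^{\Theta(1)}$. For the minimax movement regret $\cR(k,T)$ we obtain the following.

\begin{corollary}\label{cor:minimax}
For $T^{1/3}\le k\le T$,
\[
\Omega\Big(\sqrt{kT}+T^{2/3}(\log\log T)^{1/3}\Big)\le\cR(k,T)\le
O\Big(\sqrt{kT}+T^{2/3}(\log\log T)^{4/3}\Big).
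\]
\end{corollary}

In particular $\cR(k,T)=\Theta(\sqrt{kT})$ for $T^{1/3}(\log\log T)^{8/3}\le k\le T$, and this fails for $T^{1/3}\le k=o(T^{1/3}(\log\log T)^{2/3})$.

\paragraph{Continuum-armed bandit with movement cost.}
Here the arms are the points of $[0,1]$, the losses are functions $f_t:[0,1]\to[0,1]$, and moving from $x$ to $y$ costs $|x-y|$.

\begin{theorem}\label{thm:lip}
For $L$-Lipschitz losses there is an algorithm whose movement regret is
$O\big((L^{1/3}+(\log\log T)^{4/3})\,T^{2/3}\big)$.
\end{theorem}

The proof of Theorem~\ref{thm:lower} uses the tree structure, and we do not claim that the double logarithm is necessary on the interval.

\subsection{Adaptive Pricing}

We use the model of \cite{KLM}. By the start of day $t$, a seller must have published the prices $\rho_1,\dots,\rho_{t+\bar\tau}\in[0,1]$. The buyer of day $t$ has a value in $[0,1]$ and a patience $\tau_t\le\bar\tau$, both fixed in advance. He pays $\min\{\rho_t,\dots,\rho_{t+\tau_t}\}$ if this is at most his value, and nothing otherwise. The seller learns the payment on day $t$. Her regret is the revenue of the best fixed price minus her own expected revenue.

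\begin{theorem}\label{thm:pricing}
For $1\le\bar\tau\le T$ there is a pricing algorithm with regret $O\big(\bar\tau^{1/3}T^{2/3}(\log\log T)^{4/3}\big)$.
\end{theorem}

\section{Overview of the approach and techniques}

This section is informal, and the proofs do not depend on it. The algorithm follows the regularized leader, and keeps its distribution $p$ fixed during each block of rounds.

\paragraph{Estimating one level at a time.}
Up to a constant, a loss vector is a sum of $D$ increments. The increment at level $d$ is the difference between the $p$-averages over a subtree and over its parent. A movement budget of $1/k$ per round pays for one switch at level $d$ every $2^d$ rounds. A stretch of $2^d$ rounds contains about $d$ time scales, so the weighted comparison of \cite{Gan} estimates the increment with standard deviation about $1/d$. The harmonic sum $\sum_{d\le D}1/d\approx\log\log k$ is the source of the double logarithm in both of our bounds.

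\paragraph{Sharing the regret budget.}
More accurate comparisons do not suffice. Suppose that each level has its own regularizer and its own share of the regret. Then errors $\sigma_d$ lead to a movement overhead of $(\sum_d\sigma_d^{2/3})^3$, which is still of order $\log k$ for $\sigma_d=1/d$. Our regularizer reduces the overhead to $(\sum_d\sigma_d)^2\log^2D$.

The regularizer attaches a positive slack to each node, and a node can absorb noise only if its slack is not too small. We penalize the moving averages of the slacks along each path, at every dyadic scale. One smoothing operation turns the averages at a given scale into those at the next. Comparing the optimal slacks with their smoothed version then shows that few slacks are small, whatever $p$ is.

\paragraph{Sweeps and detours.}
Within a block, we visit the places to be examined in a single left-to-right pass with a random cyclic shift. This costs little movement, but it correlates the estimates. All of the extra variance is controlled by how much the arms differ after their losses are averaged over short slots. If they differ a lot, then a good loss predicts further good losses, and a few detours earn the extra variance back.

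\section{The Sweeping Bandit Algorithm}\label{sec:alg}

Until Section~\ref{sec:conclude} we assume that $T\ge k^{5/2}$ and that $k$ exceeds a sufficiently large absolute constant. The remaining cases are simpler and are treated there.

\paragraph{Parameters.}
Let $G$ be the smallest power of two that is at least $\log_2D$, and set
\begin{gather*}
R=\sqrt{kT},\qquad \gamma=\sqrt{k/T},\qquad P=2^G,\qquad d_0=34G,\\
B=Pk,\qquad S=P^{12},\qquad Q=P^5,\qquad \beta=G^4/Q .
\end{gather*}
Thus $\gamma T=R$, $\gamma R=k$, $G=\Theta(\log\log k)$, $D\le P<D^2$, $d_0<D$ and $\beta\le1$. Since $\gamma\le k^{-3/4}$, the product of $\sqrt\gamma$ with any fixed power of $P$ tends to zero as $k$ grows.

Time is divided into \emph{blocks} of $B$ rounds, the last one padded with zero losses. Blocks are divided into \emph{slots} of $S$ rounds. For a set of rounds $I$, write $\ell_I=\sum_{t\in I}\ell_t$. For the current distribution $p$ and a vector $f$, let
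\[
(\avg_df)(i)=\sum_{j\in A_d(i)}\frac{p(j)f(j)}{p(A_d(i))}.
\]

\paragraph{Layers.}
List the partitions $\cA_{D-1},\dots,\cA_{d_0}$ in this order, repeating $\cA_d$ exactly $n_d=\lceil D/d\rceil$ times. Call the entries $\cB_1,\dots,\cB_N$ of this list \emph{layers}. Then
\[
N\le D(2+\ln D)\le3DG\le P^2 .
\]
A \emph{cell} $v$ is a member of a layer, and equal sets in different layers count as different cells. We write $\mu(v)=|v|/k$, and $\one_v$ for the indicator vector of $v$.

An \emph{array} $x$ assigns a number $x_v>0$ to each cell. Let $x_m(i)$ be its value on the cell of $\cB_m$ that contains $i$, and put $x_m(i)=1$ for $m\le0$. For a distribution $\pi$ on $\{0,1,\dots\}$ define
\[
(\pi*x)_m(i)=\sum_{h\ge0}\pi(h)\,x_{m-h}(i).
\]
This is again an array, because the layers are nested. Let $J=\lceil\log_2N\rceil\le2G$. For $0\le j\le J$ let $\kappa_j(h)=2^{-j}(1-2^{-j})^h$, so that $\kappa_0$ is the point mass at zero.

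\paragraph{Regularizers.}
The function $\phi(s)=s^{-4}+4s-5$ is convex and nonnegative on $(0,\infty)$, with $\phi(1)=0$. Define
\begin{gather}
\cE(x)=\sum_v\mu(v)\phi(x_v),\qquad
F(x)=\frac{J+1}{N}\sum_{j=0}^J2^j\,\cE(\kappa_j*x),\qquad
\langle p,x\rangle=\sum_vp(v)x_v,\notag\\
\Psi_1(p)=-\frac RN\min_x\big\{\langle p,x\rangle+F(x)\big\}.\label{eq:psi1}
\end{gather}
The minimizer $x$ in \eqref{eq:psi1} determines the \emph{weights}
\begin{equation}\label{eq:omega}
\omega_v=\max\Big\{1,\ \max_{0\le j\le J}(\kappa_j*x)_v^{-2}\Big\}.
\end{equation}
The second regularizer is $\Psi_0(p)=\sum_i\psi(p(i))$, where $\vartheta=D2^{d_0}/k$ and
\[
\psi(s)=-4\sqrt{Ts}+\frac RD\,s\ln s-\frac RG\Big(s\ln\big(1+\tfrac\vartheta s\big)+\vartheta\ln\big(1+\tfrac s\vartheta\big)\Big).
\]
We optimize over the set $\cP$ of distributions with $p(i)\ge\gamma/k$ for all $i$.

\paragraph{Three kinds of block.}
A \emph{sweep of length $n$} for a distribution $q$ is the sequence
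\[
u_a=\min\big\{i:\ q(1)+\dots+q(i)>(\zeta+a/n)\bmod1\big\},\qquad a=1,\dots,n,
\]
where $\zeta$ is uniform on $[0,1)$. All random draws below use fresh randomness. Each kind of block returns a vector $z$.

\medskip\noindent\emph{Detour block.}
Draw a home arm from $p$. Each slot is a detour with probability $\gamma S$, and otherwise the home arm is played throughout it. In a detour, draw $w,w'\sim p$ and a uniform round $t$ of the slot, and play $w$ up to and including round $t$. For the rest of the slot, play $w'$ with probability $\ell_t(w)$, and $w$ otherwise. Return $z=0$.

\medskip\noindent\emph{Fine block.}
Split the block into $n=B/\lambda$ windows $I_1,\dots,I_n$ of length $\lambda=2^{d_0}/G$. Draw a sweep $u_1,\dots,u_n$ for $p$, whose entries we call \emph{anchors}. In window $I_a$, play a sweep of length $\lambda$ for $p(\cdot\mid A_{d_0}(u_a))$. Return
\[
z=3\sum_{a=1}^n(e_a-\avg_{d_0}e_a),\qquad
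e_a(i)=\frac1{p(i)}\sum_{t\in I_a}\ell_t(i)\one\{i_t=i\}.
\]

\medskip\noindent\emph{Comparison block for a layer $\cB_m$ that is a copy of $\cA_d$.}
Split the block into $n=B/\lambda$ windows $I_1,\dots,I_n$ of length $\lambda=2^d/Q$. Each window has $W=2^d/P^{17}\ge2^{d/2}$ slots, which we index modulo $W$. For an arm $i$ in the cell $v\in\cB_m$, let
\[
r(i)=\beta\max\{1,\ \mu(v)\omega_v/p(v)\}.
\]
Draw a sweep of anchors $u_1,\dots,u_n$ for $p$, and let $v_a\in\cB_m$ be the cell of $u_a$. For window $I_a$ draw a partner $w_a\sim p(\cdot\mid A_{d+1}(u_a))$, a uniform slot index $\tau_a$, and a Bernoulli variable $\xi_a$ of mean
\[
\alpha_a=\min\{1,\ r(u_a)+r(w_a)\}.
\]
If $\xi_a=0$, play $u_a$ throughout the window. If $\xi_a=1$, play $u_a$ in slots $\tau_a+1,\dots,\tau_a+W/2$ and $w_a$ in the others. Let $g_h$ be the average loss vector of slot $h$ of this window, let $H=\sum_{h=1}^{W/2-1}1/h$, and put
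\[
Y_a=\frac1H\sum_{h=1}^{W/2-1}\frac{g_{\tau_a+h}(u_a)-g_{\tau_a-h}(w_a)}h .
\]
This number is observed when $\xi_a=1$. Return
\[
z=\frac{3N\lambda}{n_d}\sum_{a=1}^n\frac{\xi_aY_a}{\alpha_a\,p(v_a)}\,\one_{v_a}.
\]

\begin{center}
\fbox{\begin{minipage}{0.86\textwidth}
Initialize $Z=0$. For each block:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Compute $p=\arg\min_{q\in\cP}\{Z\cdot q+\Psi_0(q)+\Psi_1(q)\}$ and its weights \eqref{eq:omega}.
\item With probability $1/3$ each, play a detour block, a fine block, or a comparison block for a uniformly random layer.
\item Add the returned vector $z$ to $Z$.
\end{enumerate}
\end{minipage}}

\smallskip Algorithm 1: The Sweeping Bandit algorithm.
\end{center}

Let $\Br_\Psi$ be the Bregman divergence of a differentiable convex function $\Psi$. At the current distribution $p$, define the \emph{stability term}
\[
\St_\Psi(z)=\max_{q\in\cP}\{z\cdot(p-q)-\Br_\Psi(q,p)\}.
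\]
Directly from the definition, $\St_\Psi(0)=0$ and
\begin{equation}\label{eq:split}
\St_{\Psi_0+\Psi_1}(z+z')\le\St_{\Psi_0}(z)+\St_{\Psi_1}(z').
\end{equation}
We use two routine lemmas, which are proved in Section~\ref{sec:technical}.

\begin{lemma}\label{lem:ftrl}
Let $p_b$ minimize $\sum_{b'<b}z_{b'}\cdot p+\Psi(p)$ over $\cP$. Then for every $q\in\cP$,
\[
\sum_bz_b\cdot(p_b-q)\le\Psi(q)-\min_{\cP}\Psi+\sum_b\St_\Psi(z_b),
\]
where the $b$th stability term is taken at $p_b$.
\end{lemma}

\begin{lemma}\label{lem:psi0}
We have $|\Psi_0|=O(R)$ on $\cP$. For $p\in\cP$, the numbers $\eta(i)=1/\big(p(i)\psi''(p(i))\big)$ satisfy
\[
\eta(i)\le\min\Big\{\sqrt{\frac{p(i)}T},\ \frac DR\Big\},\qquad
\sum_i\eta(i)\le\gamma,\qquad
\sum_{A\in\cA_{d_0}}\max_{i\in A}\eta(i)\le\frac{3G\gamma}{2^{d_0}}.
\]
If $\eta(i)z(i)\ge-1/4$ for all $i$, then $\St_{\Psi_0}(z)\le2\sum_i\eta(i)p(i)z(i)^2$.
\end{lemma}

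\subsection{Regularizing across levels}

The next lemma is the heart of the analysis. Part (a) will bound the movement, and part (b) the regret.

\begin{lemma}\label{lem:psi1}
The function $\Psi_1$ is convex and differentiable on the positive orthant, and $-R\le\Psi_1\le0$ on $\cP$. For every $p\in\cP$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\sum_v\mu(v)\omega_v\le6N$.
\item There are numbers $c_v\ge0$ with $\sum_vc_v/\omega_v=O(NG^2/R)$ such that, for each layer $\cB_m$,
\[
\St_{\Psi_1}\Big(\sum_{v\in\cB_m}y_v\one_v\Big)\le\sum_{v\in\cB_m}c_vy_v^2
\qquad\text{whenever all }|y_v|\le\frac R{2N\sqrt{\omega_v}} .
\]
\end{enumerate}
\end{lemma}

Because of its term $j=0$, the function $F$ is strictly convex and tends to infinity when any coordinate tends to $0$ or $\infty$. The minimizer in \eqref{eq:psi1} therefore exists and is unique. We first show that its moving averages are rarely small.

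\begin{lemma}\label{lem:energy}
Let $x$ be the minimizer in \eqref{eq:psi1} for $p\in\cP$, and let $x^j=\kappa_j*x$. Then
$\sum_v\mu(v)(x_v^j)^{-4}\le6N$ for all $0\le j\le J$.
\end{lemma}

\begin{proof}
For any array $x'$ and any distribution $\pi$ with mean $\bar\pi$, we claim that
\begin{equation}\label{eq:smooth}
\cE(\pi*x')\le\cE(x'),\qquad\langle p,\pi*x'\rangle\le\langle p,x'\rangle+\bar\pi .
\end{equation}
Indeed, $\cE(x')=\frac1k\sum_i\sum_{m=1}^N\phi(x'_m(i))$ and $\langle p,x'\rangle=\sum_ip(i)\sum_{m=1}^Nx'_m(i)$. Shifting the index $m$ by $h$ discards nonnegative terms from each inner sum. It introduces at most $h$ new terms, equal to $\phi(1)=0$ in the first sum and to $1$ in the second. Averaging over $h\sim\pi$ and using the convexity of $\phi$ gives \eqref{eq:smooth}.

The distribution $\kappa_j$ has mean $a_j=2^j-1$ and generating function $1/(1+a_j(1-s))$. The identity
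\[
\frac{1+a_j(1-s)}{1+a_{j+1}(1-s)}=\frac{a_j}{a_{j+1}}+\Big(1-\frac{a_j}{a_{j+1}}\Big)\frac1{1+a_{j+1}(1-s)}
\]
shows that $\kappa_{j+1}=\pi_j*\kappa_j$ for a probability distribution $\pi_j$, whose mean is $a_{j+1}-a_j=2^j$.

Fix $j<J$ and replace $x$ by $\pi_j*x$ in \eqref{eq:psi1}. In the $j$th term of $F$, the value $\cE(x^j)$ becomes $\cE(x^{j+1})$. Since convolutions commute, \eqref{eq:smooth} shows that no other term of $F$ increases. The linear term increases by at most $2^j$. As $x$ is optimal,
\[
0\le2^j+\frac{J+1}N\,2^j\big(\cE(x^{j+1})-\cE(x^j)\big),
\qquad\text{that is,}\qquad
\cE(x^j)\le\cE(x^{j+1})+\frac N{J+1}.
\]
Comparing $x$ with the all-ones array gives $F(x)\le N$. Since $2^J\ge N$, this implies $\cE(x^J)\le N/(J+1)$. Hence $\cE(x^j)\le N$ for every $j$, and the lemma follows from $s^{-4}\le\phi(s)+5$ and $\sum_v\mu(v)=N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi1}]
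Let $\delta=R/N$. A minimum of affine functions is concave, so $\Psi_1$ is convex. The minimizer solves $\partial_vF(x)=-p(v)$ for all $v$. As $\nabla^2F$ is positive definite, $x$ depends smoothly on $p$, and $\nabla\Psi_1(p)\cdot q=-\delta\langle q,x\rangle$. For $p\in\cP$ the minimum in \eqref{eq:psi1} lies in $[0,N]$, which gives the range of $\Psi_1$.

(a) We use the Hardy--Littlewood maximal inequality \cite{HL}: for nonnegative $b\in\ell^2(\mathbb Z)$, the sequence $b^*_m=\sup_{h\ge0}(b_{m-h}+\dots+b_m)/(h+1)$ satisfies $\|b^*\|_2\le2\|b\|_2$. For an arm $i$, let $b_m(i)=x_m(i)^{-2}$ for $1\le m\le N$, and $b_m(i)=0$ otherwise. Each $\kappa_j$ is nonincreasing, so it is a mixture of uniform distributions on sets $\{0,\dots,h\}$. Jensen's inequality gives $x^j_m(i)^{-2}\le1+b^*_m(i)$ for every $j$, and so $\omega_m(i)\le1+b_m^*(i)$. By Cauchy--Schwarz and Lemma~\ref{lem:energy},
\[
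\sum_v\mu(v)\omega_v\le N+\sqrt N\Big(4\sum_v\mu(v)x_v^{-4}\Big)^{1/2}\le6N .
\]

(b) Let $z=\sum_{v\in\cB_m}y_v\one_v$, and extend $y$ by zero to the other layers. Since $\omega_v^{-1/2}\le x_v$, we have $|y_v|/\delta\le x_v/2$, so $x+y/\delta$ is an array. Using it in the minimum that defines $\Psi_1(q)$ gives
\[
\Br_{\Psi_1}(q,p)=\Psi_1(q)+\delta\big(\langle q,x\rangle+F(x)\big)\ge-z\cdot q-\delta\big(F(x+y/\delta)-F(x)\big).
\]
Together with $z\cdot p=-\nabla F(x)\cdot y$, this yields $\St_{\Psi_1}(z)\le\delta\,\Br_F(x+y/\delta,x)$.

Each summand $\phi((\kappa_j*x)_v)$ of $F$ depends on at most one cell of $\cB_m$. The Hessian of $F$ restricted to this layer is therefore diagonal. On the segment from $x$ to $x+y/\delta$, every argument of $\phi$ stays at least half its initial value, and $\phi''(s)=20s^{-6}$. So the diagonal entries grow by a factor of at most $64$, and the stated bound holds with $c_v=32\,\partial_v^2F(x)/\delta$.

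It remains to bound
\[
\sum_v\frac{\partial_v^2F(x)}{\omega_v}
=\frac{J+1}N\sum_{j=0}^J\frac{2^j}k\sum_{i=1}^k\sum_{m=1}^N\frac{20}{x^j_m(i)^6}\sum_{h=0}^{m-1}\frac{\kappa_j(h)^2}{\omega_{m-h}(i)} .
\]
Fix $i$ and omit it from the notation. By \eqref{eq:omega}, $1/\omega_{m-h}\le x_{m-h}\,x^j_{m-h}$. Since $\kappa_j$ is geometric, $x^j_m\ge(1-2^{-j})^hx^j_{m-h}$, that is, $\kappa_j(h)x^j_{m-h}\le2^{-j}x^j_m$. The innermost sum is thus at most
\[
2^{-j}x^j_m\sum_h\kappa_j(h)x_{m-h}\le2^{-j}(x^j_m)^2 .
\]
By Lemma~\ref{lem:energy}, the whole expression is at most $120(J+1)^2=O(G^2)$.
\end{proof}

\subsection{Sweeps and detours}

\begin{lemma}\label{lem:sweep}
In a sweep of length $n$ for $q$, each entry has distribution $q$, and each interval of arms $A$ contains at most $nq(A)+1$ entries. If $q$ is supported on a member of $\cA_d$, the movement along the sweep is at most $(d+1)2^d/k$.
\end{lemma}

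\begin{proof}
The points $(\zeta+a/n)\bmod1$ are each uniform, and they are spaced $1/n$ apart. This proves the first two claims. The sweep is a cyclic rotation of a sorted list. A sorted list passes from the left child to the right child of each node at most once, so each of the $d$ levels contributes at most $2^d/k$. The rotation adds one move, of cost at most $2^d/k$.
\end{proof}

From here until Section~\ref{sec:conclude} we fix a block $I$ and condition on the past, so that $p$ and $\omega$ are fixed. For a union of slots $I'$, let $V(I')$ be the mean of $\Var_{i\sim p}(g(i))$ over the slots of $I'$, where $g$ is the average loss vector of the slot.

\begin{lemma}\label{lem:loss}
The expected loss in a fine block or a comparison block is $p\cdot\ell_I$. In a detour block it is at most $p\cdot\ell_I+\gamma B/8-\gamma BSV(I)/2$.
\end{lemma}

\begin{proof}
In a fine block, every $i_t$ has distribution $p$ by Lemma~\ref{lem:sweep}. In a comparison block, the pair $(u_a,w_a)$ is exchangeable and $\alpha_a$ is symmetric in it. Replacing $u_a$ by $w_a$ on the event $\xi_a=1$ therefore preserves the distribution $p$. Since $\tau_a$ is independent of $(u_a,w_a,\xi_a)$, again $i_t\sim p$.

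For detours we use the covariance identity of \cite{Gan}. Given the round $t$, the expected loss in a later round $t'$ of the slot is
\[
\E\big[(1-\ell_t(w))\ell_{t'}(w)+\ell_t(w)\ell_{t'}(w')\big]=p\cdot\ell_{t'}-\Cov_p(\ell_t,\ell_{t'}).
\]
In all other rounds the arm has distribution $p$. A detour in a slot with average loss vector $g$ thus saves
\[
\frac1S\sum_{t<t'}\Cov_p(\ell_t,\ell_{t'})=\frac S2\Var_p(g)-\frac1{2S}\sum_t\Var_p(\ell_t)\ge\frac S2\Var_p(g)-\frac18 .
\]
Multiply by $\gamma S$ and sum over the $B/S$ slots.
\end{proof}

\begin{lemma}\label{lem:move}
The expected movement in a block, including the move into it, is $O(\gamma B+G^4B/k)$.
\end{lemma}

\begin{proof}
Entering the block and following the anchors costs at most $D+2=O(B/k)$. By the triangle inequality, it remains to count the excursions from the anchors or from the home arm.

A detour block has $\gamma B$ detours in expectation, each of cost at most $3$. A fine block has $GB/2^{d_0}$ windows, each of cost at most $(d_0+3)2^{d_0}/k$, for a total of $O(G^2B/k)$.

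In a comparison block for $\cB_m$, put $\Omega_m=\sum_{v\in\cB_m}\mu(v)\omega_v\ge1$. Then $\E\alpha_a\le2\beta(1+\Omega_m)\le4\beta\Omega_m$. A window with $\xi_a=1$ requires at most two round trips to the partner, of total cost at most $8\cdot2^d/k$. There are $BQ/2^d$ windows, so the expected cost is at most $32G^4\Omega_mB/k$. By Lemma~\ref{lem:psi1}(a), the mean of $\Omega_m$ over the layers is at most $6$.
\end{proof}

\subsection{Bounding the bias and variance}

\begin{lemma}\label{lem:bias}
Averaged over the kind of block, $\E z=\ell_I-(p\cdot\ell_I)\one_K$.
\end{lemma}

\begin{proof}
In a fine block $\E e_a=\ell_{I_a}$, so $\E z=3(\ell_I-\avg_{d_0}\ell_I)$. In a comparison block, the uniformity of $\tau_a$ gives $\E[\lambda Y_a\mid u_a,w_a]=\ell_{I_a}(u_a)-\ell_{I_a}(w_a)$. The factor $\xi_a/\alpha_a$ has conditional mean one, and $v_a=v$ with probability $p(v)$. Hence $\E z=(3N/n_d)(\avg_d\ell_I-\avg_{d+1}\ell_I)$. A fine block has probability $1/3$, and the copies of $\cA_d$ have total probability $n_d/(3N)$. The sum telescopes to $\ell_I-\avg_D\ell_I$.
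\end{proof}

\begin{lemma}\label{lem:fine}
In a fine block, $\E\,\St_{\Psi_0}(z)=O\big(\gamma B(1+P^2V(I))\big)$.
\end{lemma}

\begin{proof}
Fix $i$, and let $A=A_{d_0}(i)$ and $X_a=e_a(i)-(\avg_{d_0}e_a)(i)$. We have $e_a(i)\ge0$ and
\begin{equation}\label{eq:avg}
0\le(\avg_{d_0}e_a)(i)\le\lambda\,\one\{u_a\in A\}/p(A).
\end{equation}
At most $np(A)+1$ anchors lie in $A$, so $z(i)\ge-3B-3\lambda/p(i)$. Using $Tp(i)\ge1/\gamma$,
\[
\eta(i)z(i)\ge-\frac{3BD}R-\frac{3\lambda}{\sqrt{Tp(i)}}\ge-3P^2\gamma-3P^{34}\sqrt\gamma\ge-\frac14 .
\]
Thus the stability bound of Lemma~\ref{lem:psi0} applies.

Within a window, arm $i$ is played at most $\lambda p(i)/p(A)+1$ times, and $\lambda p(i)$ times in expectation. This gives $\E e_a(i)^2\le\lambda/p(i)+\lambda^2/p(A)$. With \eqref{eq:avg}, we get $\E X_a^2\le\lambda/p(i)+2\lambda^2/p(A)$.

Let $f_a=\ell_{I_a}-\avg_{d_0}\ell_{I_a}$, so that $|f_a(i)|\le\lambda$. Given the anchors, the $X_a$ are independent, with means $\one\{u_a\in A\}f_a(i)/p(A)$. By Cauchy--Schwarz over the anchors in $A$, the sum of these means has second moment at most
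\[
\frac{np(A)+1}{p(A)}\sum_af_a(i)^2\le n\sum_af_a(i)^2+\frac{B\lambda}{p(A)} .
\]
Adding the conditional variances, we obtain
\[
\frac19\,\E z(i)^2\le\frac B{p(i)}+\frac{3B\lambda}{p(A)}+n\sum_af_a(i)^2 .
\]
Multiply by $\eta(i)p(i)$ and sum over $i$. By Lemma~\ref{lem:psi0}, the first two terms contribute at most $\gamma B$ and $9\gamma B$. By the convexity of the variance, $\sum_ip(i)f_a(i)^2\le\Var_p(\ell_{I_a})\le\lambda^2V(I_a)$. The last term therefore contributes at most $(D/R)B^2V(I)\le P^2\gamma BV(I)$.
\end{proof}

\begin{lemma}\label{lem:compare}
In a comparison block for a uniformly random layer,
\[
\E\,\St_{\Psi_0+\Psi_1}(z)=O\big(\gamma B(1+P^{11}V(I))\big).
\]
\end{lemma}

\begin{proof}
Fix the layer $\cB_m$, a copy of $\cA_d$, and write $\mu=2^d/k$ and $s=3N\lambda/n_d$. We will use
\begin{equation}\label{eq:params}
\lambda/\mu=k/Q,\qquad n\mu\ge1,\qquad s\le3N\lambda,\qquad s/d\le3N\lambda/D\le9G\lambda .
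\end{equation}

\emph{Splitting the comparison.}
As in \cite{Gan}, we separate the part of the loss that is common to all arms. Write $Y_a=Y_a^0+Y_a^1$, where
\[
Y_a^0=\frac1H\sum_{h=1}^{W/2-1}\frac{p\cdot g_{\tau_a+h}-p\cdot g_{\tau_a-h}}h .
\]
The variable $Y_a^0$ depends only on $\tau_a$ and has mean zero. Also $|Y_a|\le1$, $|Y_a^0|\le1$ and $|Y_a^1|\le2$.

As a function of $\tau_a$, $Y_a^0$ is a cyclic convolution of the sequence $(p\cdot g_h)_h$, whose entries lie in $[0,1]$. The Fourier multiplier at frequency $\varphi$ has modulus $\frac2H|\sum_h\sin(h\varphi)/h|$. This sum is at most $1+\pi$ in absolute value. Indeed, for $0<\varphi\le\pi$ the terms with $h\le1/\varphi$ contribute at most $1$, and summation by parts bounds the rest by $\varphi/\sin(\varphi/2)\le\pi$. Moreover $H\ge\ln(W/2)\ge d/4$. Parseval's identity now gives the first of the bounds
\begin{equation}\label{eq:Y}
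\E(Y_a^0)^2=O(1/d^2),\qquad\E(Y_a^1)^2\le4V(I_a).
\end{equation}
The second follows from Jensen's inequality, since $u_a$ and $w_a$ each have distribution $p$ and $\tau_a$ is uniform and independent of them.

\emph{Splitting the estimate.}
Call $v\in\cB_m$ \emph{saturated} if $\beta\mu\omega_v\ge p(v)$. Always $\alpha_a\ge\beta$, and
\begin{equation}\label{eq:alpha}
\alpha_a=1\ \text{ if $v_a$ is saturated},\qquad
\alpha_ap(v_a)\ge\beta\mu\omega_{v_a}\ge\beta\mu\ \text{ otherwise}.
\end{equation}
Write $z=z^{\rm u}+z^{\rm s}+z^1$. Here $z^{\rm u}$ collects the terms $Y_a^0$ with $v_a$ unsaturated, $z^{\rm s}$ collects those with $v_a$ saturated, and $z^1$ collects all the terms $Y_a^1$. In \eqref{eq:split} we assign $z^{\rm u}$ to $\Psi_1$ and $z^{\rm s}+z^1$ to $\Psi_0$.

We check that the two stability bounds apply. A cell $v$ contains at most $np(v)+1$ anchors, and $p(v)\ge\gamma\mu$. By \eqref{eq:params} and \eqref{eq:alpha},
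\[
s\sum_{a:\,v_a=v}\frac1{\alpha_ap(v)}\le
\begin{cases}
2sn/\beta\le6P^8k&\text{if $v$ is unsaturated},\\
sn+s/(\gamma\mu)\le6P^8k+3R/P^3&\text{if $v$ is saturated}.
\end{cases}
\]
Hence $\eta(i)|z^{\rm s}(i)+z^1(i)|\le12P^9\gamma+6/P^2\le1/4$, as Lemma~\ref{lem:psi0} requires. An unsaturated cell has $\omega_v<1/(\beta\mu)\le k$. Writing $z^{\rm u}=\sum_vy_v\one_v$, we get for such a cell
\[
|y_v|\le6P^8k\le\frac{k^{5/4}}{2P^2}\le\frac{\sqrt T}{2N}\le\frac R{2N\sqrt{\omega_v}},
\]
as Lemma~\ref{lem:psi1} requires.

\emph{Second moments.}
Given all anchors, partners and coins $\xi_a$, the $Y_a^0$ are independent and centered. For unsaturated $v$, \eqref{eq:params}--\eqref{eq:alpha} give
\[
\E y_v^2=O\Big(\frac{s^2n}{d^2\beta\mu\omega_v}\Big)=O\Big(\frac{G^2\lambda B}{\beta\mu\omega_v}\Big)=O\Big(\frac{Bk}{G^2\omega_v}\Big).
\]
By Lemma~\ref{lem:psi1}(b), the mean of $\E\,\St_{\Psi_1}(z^{\rm u})$ over the $N$ layers is $O(Bk/R)=O(\gamma B)$.

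Write $\|f\|_p^2=\sum_ip(i)f(i)^2$. The same orthogonality gives $\E\|z^{\rm s}\|_p^2\le s^2n/\mu$, since the layer has $1/\mu$ cells. For $z^1$, apply Cauchy--Schwarz to the anchors in each cell and then average over the coins:
\[
\E\|z^1\|_p^2\le s^2\sum_a\E\Big[\Big(n+\frac1{p(v_a)}\Big)\frac{(Y_a^1)^2}{\alpha_a}\Big]
\le s^2\sum_a\E\Big[\frac{2n}\beta(Y_a^1)^2+\frac4{p(v_a)}\Big]
\le\frac{8s^2n^2}\beta V(I)+\frac{4s^2n}\mu .
\]
The middle step uses \eqref{eq:alpha} and $n\mu\ge1$. By Lemma~\ref{lem:psi0}, $\St_{\Psi_0}(z^{\rm s}+z^1)\le(4D/R)(\|z^{\rm s}\|_p^2+\|z^1\|_p^2)$. The proof is completed by the estimates
\[
\frac DR\cdot\frac{s^2n}\mu\le\frac{9DN^2}Q\,\gamma B\le9\gamma B,
\qquad
\frac DR\cdot\frac{s^2n^2}\beta\le\frac{9DN^2QB^2}R\le9P^{11}\gamma B .\qedhere
\]
\end{proof}

\subsection{Concluding the proof}\label{sec:conclude}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
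First let $k$ be large and $T\ge k^{5/2}$, and run Algorithm~1. There are at most $2T/B$ blocks, so Lemma~\ref{lem:move} gives $\move=O(R+G^4T/k)$.

Let $q\in\cP$ be the mixture of the best arm, with weight $1-\gamma$, and the uniform distribution, with weight $\gamma$. Its total loss exceeds that of the best arm by at most $\gamma T=R$. Apply Lemma~\ref{lem:ftrl} with $\Psi=\Psi_0+\Psi_1$, whose range on $\cP$ is $O(R)$. Taking expectations and using Lemma~\ref{lem:bias},
\[
\regret\le O(R)+\sum_{\text{blocks }I}\E\Big[\sum_{t\in I}\ell_t(i_t)-p\cdot\ell_I+\St_\Psi(z)\Big].
\]
By \eqref{eq:split} and Lemmas~\ref{lem:loss}, \ref{lem:fine} and~\ref{lem:compare}, the conditional expectation of each summand is at most
\[
C\gamma B\big(1+P^{11}V(I)\big)-\tfrac16\gamma BP^{12}V(I)
\]
for an absolute constant $C$. This is at most $C\gamma B$ once $P\ge6C$. Hence $\regret=O(R+\gamma T)=O(R)$.

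Next let $k$ be large and $k\le T<k^{5/2}$. Use blocks of length $B'=\lceil k/D\rceil$ and the regularizer $\Psi_0$ alone. In each block $I$, play a sweep for $p$ and return $z(i)=\sum_{t\in I}\ell_t(i)\one\{i_t=i\}/p(i)$. By Lemma~\ref{lem:sweep}, each $i_t$ has distribution $p$, $\E z=\ell_I$, and $\E z(i)^2\le B'^2+B'/p(i)$. Since $z\ge0$, Lemma~\ref{lem:psi0} gives
\[
\E\,\St_{\Psi_0}(z)\le2B'^2D/R+2\gamma B'\le6\gamma B'.
\]
(The proofs of Lemmas~\ref{lem:ftrl}, \ref{lem:psi0} and~\ref{lem:sweep} do not use $T\ge k^{5/2}$.) As above, $\regret=O(R)$. Each block costs at most $D+2$ in movement, so $\move=O(TD^2/k)$. This is $O(R)$, because $T/k\le Rk^{-1/4}$.

If $T<k$, playing a fixed arm has regret at most $T\le\sqrt{kT}$. If $k$ is bounded by an absolute constant, use the algorithm of \cite{AB}, whose regret is $O(\sqrt{kT})$. Its movement is at most $T=O(T/k)$.
\end{proof}

\subsection{Additional technical proofs}\label{sec:technical}

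\begin{proof}[Proof of Lemma~\ref{lem:ftrl}]
Let $\Phi_b$ be the minimum value attained by $p_b$. First-order optimality of $p_b$ gives
\[
\Phi_{b+1}\ge\Phi_b+\Br_\Psi(p_{b+1},p_b)+z_b\cdot p_{b+1}\ge\Phi_b+z_b\cdot p_b-\St_\Psi(z_b).
\]
Sum over $b$. The first value of $\Phi$ is $\min_\cP\Psi$, and the last is at most $\sum_bz_b\cdot q+\Psi(q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi0}]
We have $\sum_i\sqrt{Tp(i)}\le R$, and the entropy of $p$ is at most $D$. By Jensen's inequality, $\sum_ip(i)\ln(1+\vartheta/p(i))\le\ln(1+k\vartheta)=O(G)$. Finally $\sum_i\vartheta\ln(1+p(i)/\vartheta)\le1$. Together these give $|\Psi_0|=O(R)$.

Differentiating twice,
\[
s\,\psi''(s)=\sqrt{\frac Ts}+\frac RD+\frac RG\cdot\frac\vartheta{s+\vartheta}.
\]
The first two claims about $\eta$ follow. If $p(i)\le\vartheta$ then $\eta(i)\le2G/R$, and at most $1/\vartheta$ arms have $p(i)>\vartheta$. Thus
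\[
\sum_{A\in\cA_{d_0}}\max_{i\in A}\eta(i)\le\frac k{2^{d_0}}\cdot\frac{2G}R+\frac1\vartheta\cdot\frac DR\le\frac{3G\gamma}{2^{d_0}} .
\]

For the stability bound, consider one coordinate, with scalars $p,q,z,\eta$. The function $\psi''$ is decreasing and $\psi''(2p)\ge\psi''(p)/4$. For $0<q\le2p$ this implies
\[
z(p-q)-\Br_\psi(q,p)\le z(p-q)-\tfrac18\psi''(p)(p-q)^2\le2\eta pz^2 .
\]
For $q\ge2p$, the derivative of the left side in $q$ is at most $-z-p\psi''(p)/4\le0$, so the bound persists.
\end{proof}

\subsection{Learning Lipschitz Loss Functions on the Interval}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We may assume $L\le T$, as otherwise a fixed point suffices. Let $L'=L+(\log\log T)^4$, and let $k\ge2$ be a power of two of order $L'^{2/3}T^{1/3}$. Apply Theorem~\ref{thm:upper} to the losses $\ell_t(i)=f_t(i/k)$. Restricting the comparator to this grid costs at most $LT/k$, and $|i-j|/k\le\Delta(i,j)$. The movement regret is therefore $O(\sqrt{kT}+L'T/k)=O(L'^{1/3}T^{2/3})$.
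\end{proof}

\section{A Lower Bound for the Tree Metric}

We hide a good arm $\theta$ and give a small bonus to every subtree that contains it. The bonuses decay harmonically with the level. They are masked by the random walk of \cite{DDKP}, whose variances we let decay harmonically with the time scale.

In this section $H=\sum_{d=1}^D1/d=\Theta(\log\log k)$. For $\theta\in K$ and $0<\epsilon\le1/(4H)$, let
\[
f_\theta(i)=\epsilon\sum_{d=0}^{D-1}\frac{\one\{i\in A_d(\theta)\}}{d+1},
\qquad
\sigma_j^2=\frac1{384H(j+1)}\min\Big\{1,\frac{2D}{j+1}\Big\}\quad(j\ge0).
\]
Let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $t^-=t-2^{\nu(t)}$. With independent standard Gaussians $\chi_t$, put
\[
W_0=0,\qquad W_t=W_{t^-}+\sigma_{\nu(t)}\chi_t .
\]
Each scale occurs at most once in $W_t$, so $\Var(W_t)\le\sum_j\sigma_j^2\le(H+2)/(384H)\le1/128$. By Chebyshev's inequality,
\begin{equation}\label{eq:clip}
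\Pr[|W_t|>1/4]\le1/8 .
\end{equation}
The loss $\ell_t(i)$ is $\frac12+W_t-f_\theta(i)$, clipped to $[0,1]$. The learner's feedback is a function of $X_t=W_t-f_\theta(i_t)$. Let $\mathbb P_\theta$ be the joint law of her random seed and $X_1,\dots,X_T$. Let $\mathbb P_0$ be this law when $f_\theta$ is replaced by zero. Under $\mathbb P_0$ her expected movement is at most $M$.

\begin{lemma}\label{lem:kl}
If $T\ge k^2$, then $\frac1k\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=O\big(\epsilon^2H(M+T/k)\big)$.
\end{lemma}

\begin{proof}
Use the conventions $X_0=0$ and $f_\theta(i_0)=0$. Given the past, $X_t$ is Gaussian with variance $\sigma_{\nu(t)}^2$. Its mean is $X_{t^-}$ under $\mathbb P_0$, and $X_{t^-}+f_\theta(i_{t^-})-f_\theta(i_t)$ under $\mathbb P_\theta$. By the chain rule,
\[
\frac1k\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\E_0\sum_{t=1}^T\frac{\Gamma_t}{2\sigma^2_{\nu(t)}},
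\qquad
\Gamma_t=\frac1k\sum_\theta\big(f_\theta(i_t)-f_\theta(i_{t^-})\big)^2 .
\]
If $t^->0$ and $i_t=i_{t^-}$, then $\Gamma_t=0$. If the pair $(i_t,i_{t^-})$ has level $h\ge1$, Minkowski's inequality gives
\begin{equation}\label{eq:Gamma}
\Gamma_t\le\epsilon^2\Big(\sum_{d<h}\frac{\sqrt{2^{d+1}/k}}{d+1}\Big)^2=O\Big(\frac{\epsilon^22^h}{kh^2}\Big).
\end{equation}
In the same way, $\Gamma_t=O(\epsilon^2)$ when $t^-=0$. We divide the rounds with $\Gamma_t\ne0$ into three groups. Below, $j=\nu(t)$, and we note that always $\sigma_j^{-2}=O(H(j+1)^2)$.

The rounds with $t^-=0$ are the powers of two. They contribute $O(\epsilon^2H\log^3T)$, which is $O(\epsilon^2HT/k)$ since $T/k\ge\sqrt T$.

Next consider the rounds with $h\le j/2$. At most $T/2^j$ rounds have $\nu(t)=j$, so these contribute
\[
O\Big(\sum_{j\ge0}\frac T{2^j}\cdot\frac{\epsilon^22^{j/2}}k\cdot H(j+1)^2\Big)=O(\epsilon^2HT/k).
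\]

Finally, let $h>j/2$. Then $j<2D$, so $\sigma_j^{-2}=384H(j+1)$. The learner leaves $A_{h-1}(i_{t^-})$ at some round in $(t^-,t]$, and does so by a single move of some level $h'\ge h$. Charge round $t$ to that move. By \eqref{eq:Gamma}, $\Gamma_t=O(\epsilon^22^{h'}/(kh'^2))$. For fixed $j$ the intervals $(t^-,t]$ are disjoint, so a move of level $h'$ is charged at most once for each $j<2h'$. Its total charge is
\[
O\Big(\frac{\epsilon^22^{h'}}{kh'^2}\sum_{j<2h'}H(j+1)\Big)=O\Big(\epsilon^2H\,\frac{2^{h'}}k\Big),
\]
which is $O(\epsilon^2H)$ times its cost. This group therefore contributes $O(\epsilon^2HM)$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\epsilon=c/\sqrt{H(M+T/k)}$ for a small absolute constant $c\le1/4$. Then $\epsilon H\le1/4$, because $T/k\ge k\ge H$. By Lemma~\ref{lem:kl} and the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at most $1/8$ on average over $\theta$.

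Draw $\theta$ uniformly. For every $i$ we have $0\le f_\theta(i)\le f_\theta(\theta)=\epsilon H$ and $\frac1k\sum_\theta f_\theta(i)\le\epsilon H/2$. Comparing with $\mathbb P_0$, under which $i_t$ does not depend on $\theta$, we get $\E f_\theta(i_t)\le(\frac12+\frac18)\epsilon H$. Arm $\theta$ has the smallest loss in every round, and no clipping occurs when $|W_t|\le1/4$. By \eqref{eq:clip},
\[
\E[\ell_t(i_t)-\ell_t(\theta)]\ge\epsilon H-\E f_\theta(i_t)-\epsilon H/8\ge\epsilon H/4 .
\]
So on some realization of the losses, $\regret\ge\epsilon HT/4=\frac c4T\sqrt{H/(M+T/k)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound we pad the tree, as in \cite{KLM}. Let $k'$ be the smallest power of two that is at least $\max\{k,T^{1/3}(\log\log T)^{8/3}\}$, and replace each arm by a subtree of $k'/k$ copies. Distances between copies of distinct arms are unchanged. Now apply Theorem~\ref{thm:upper} with $k'$ arms.

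For the lower bound, the minimax regret without movement costs is $\Omega(\sqrt{kT})$ for $k\le T$ \cite{ACFS}. This suffices when $k>\sqrt T$. Otherwise, consider an algorithm whose movement regret is always at most $M$. Its regret is always at most $M$. When all arms have equal losses its regret is zero, so its movement is at most $M$. Theorem~\ref{thm:lower} and $k\ge T^{1/3}$ give $M^2(M+T^{2/3})=\Omega(T^2\log\log T)$. Hence $M=\Omega(T^{2/3}(\log\log T)^{1/3})$.
\end{proof}

\section{Online Pricing with Patient Buyers}

The reduction from pricing to bandits with movement costs is due to \cite{KLM}, who use the sampling device of \cite{DHK}. We include it to confirm that it loses only constant factors.

\begin{proof}[Proof of Theorem~\ref{thm:pricing}]
Divide the days into $n=\lceil T/\bar\tau\rceil$ periods of length $\bar\tau$, adding buyers of value zero if needed. Let $k\ge2$ be a power of two of order $n^{1/3}(\log\log T)^{8/3}$. For period $s$, let $1-\ell_s(i)$ be the revenue per buyer at the constant price $i/k$.

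Draw independent fair bits $b_1,\dots,b_{n+1}$, and let $\cS=\{s\le n:b_s=0,\ b_{s+1}=1\}$. Run the algorithm of Theorem~\ref{thm:upper} with horizon $n$, starting from the price given by its first arm. Write $i_s/k$ for the price in period $s$. After each period $s\in\cS$, give the algorithm one minus the average payment in that period, and use its next arm from period $s+2$ on. This meets the deadline for publishing prices.

The set $\cS$ has no two consecutive elements. So for $s\in\cS$ we have $i_{s+1}=i_s$, this is the algorithm's current arm, and the feedback is exactly $\ell_s(i_s)$. Given $\cS$, the algorithm thus runs on the fixed sequence $(\ell_s)_{s\in\cS}$, which we extend by zero vectors. The arm $i_s$ depends on the bits only through $b_1,\dots,b_{s-1}$, and so it is independent of the event $s\in\cS$. For every arm $i$ it follows that
\[
\E\sum_{s=1}^n\big(\ell_s(i_s)-\ell_s(i)\big)=4\,\E\sum_{s\in\cS}\big(\ell_s(i_s)-\ell_s(i)\big)=O\big(\sqrt{kn}\big).
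\]
A buyer of period $s$ whose value is at least $i_s/k$ pays at least $i_s/k-\Delta(i_s,i_{s+1})$. Patience therefore costs the seller at most $\bar\tau$ times the movement of the algorithm. Restricting the comparator to the grid loses at most $1/k$ per buyer. In total, the regret is
\[
O\Big(\bar\tau\Big(\sqrt{kn}+\frac nk(\log\log T)^4\Big)\Big)=O\big(\bar\tau^{1/3}T^{2/3}(\log\log T)^{4/3}\big).\qedhere
\]
\end{proof}

\end{document}
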